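# Asymptotically Optimal Bayesian MSE of Non-Coherent Over-the-Air Averaging for IID Gradients in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The over-the-air computation scheme of Şahin encodes each gradient entry into balanced numerals and needs no channel state information. For independent uniform entries on $[-1,1]$, with $N$ subcarriers per entry and $R$ antennas, its Bayesian mean squared error (BMSE) is at least $1/(3(N+2)R)$. In this study, we determine how far any encoders and receiver can reduce this error. We assume Rayleigh fading that is independent across devices, antennas, and subcarriers, no feedback, and independent and identically distributed (IID) uniform or Gaussian entries of variance $\sigma^2$. We also assume that the number of devices $K\ge N$ satisfies $K\ge N^2(\ln K)^9\sqrt{R+K/N}$, and that the signal-to-noise ratio lies between $K^{-1/2}$ and $K$. We prove that the optimal BMSE is $(1+o(1))\,\sigma^2/(K+2NR\ln N)$ as $N\to\infty$. Vector-valued numerals on blocks of at least $\ln^6N$ entries attain it, and the lower bound holds for every block length. For uniform entries, we also find the asymptotic optimum among schemes that encode entries separately. In particular, for uniform entries, $R=K$, and $N\le K^{1/5}$, the best asymptotic improvement over the balanced scheme is a factor of $4/3$ with separate encoding and $2\ln N$ with joint encoding.

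## I. Introduction

Over-the-air computation (OAC) lets an edge server (ES) estimate the average of the gradients held by $K$ edge devices (EDs) from their simultaneous transmissions. Non-coherent OAC uses only the received energies, so it suits federated edge learning when channel estimation and phase alignment are impractical. Its weakness is that the fading fluctuations grow with the received energy. Additional transmit power therefore leaves an error floor.

Şahin [1] expands each gradient entry into $D$ numerals in a balanced base $\beta$ and lets each numeral select a subcarrier. For IID uniform entries, he shows that the BMSE approaches roughly $1/(3R\beta)$ in a large network. More numerals reduce the quantization error but do not lower this floor. We ask how much of the floor is due to the number system and how much is due to the channel.

A lower bound must allow the EDs to use different codes, widely varying energies, and blocks of any length. It must also allow nonlinear receivers. Moreover, with many antennas, the error can be far below the prior variance $\sigma^2/K$ of the average. Bounds for estimating a population mean do not directly reach this regime.

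### A. Related Work

*1) Over-the-air computation:* Goldenbaum and Stańczak [2] compute sums by affine energy modulation. Dahl, Chen, and Larsson [3] compare unbiased scalar mappings for uniform data under block fading. They find the best affine mapping, show that sending positive and negative parts separately improves on it, and propose a piecewise extension. Chen and Bozorgasl [4] analyze the same sign splitting with independently faded repetitions. For uniform data, their variance formula gives the floor $1/(4NR)$, which is the lowest we know of for large $N$. Michelusi [5] represents a vector by non-negative coefficients over a codebook and transmits them as energies. Our scheme uses this architecture.

These works analyze particular families of schemes. Performance limits are known for type-based random access [6], Bernoulli activation designs [7], and estimation over the coherent Gaussian channel [8]. We are not aware of an earlier sharp bound over all codes for the problem in [1].

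*2) Quantization and estimation:* Convex representations over random codebooks are used for gradient quantization in [9]. The geometric source of our logarithmic gain is the inradius estimate for random polytopes that goes back to Gluskin [10]. Our main lower bound reduces the channel to separate messages from the EDs, as in the CEO problem [11]. It then uses the I-MMSE identity [12] and a standard sub-Gaussian information inequality (see, e.g., [13]). Our scalar lower bound follows the likelihood-ratio method of Chapman and Robbins [14].

### B. Contributions

All results concern IID entries and independently faded subcarriers without feedback.

**A lower floor with vector numerals:** For $K\ge N$, blocks of at least $\ln^6N$ entries, and signal-to-noise ratio (SNR) at least $K^{-1/2}$, we construct an unbiased scheme with BMSE at most $(1+o(1))\sigma^2/(2NR\ln N)$ (Theorem 1). This holds for uniform or Gaussian entries and any number of antennas.

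**A matching bound for all codes:** Under the large-network condition (7) and for SNR at most $K$, no scheme of any block length asymptotically improves on a rescaled version of this construction (Theorem 2).

**The limit of entrywise encoding:** For uniform entries, $N\to\infty$, $K\gg N\sqrt R$, and SNR at least $K^{-1/2}$, we determine the optimal scalar BMSE to first order (Theorem 3). Soft thresholding followed by sign splitting attains it. When also $K\ll NR$, the optimum is asymptotic to $1/(4NR)$, so the logarithmic gain requires joint encoding.

*Organization:* Section II gives the model, Section III the scheme, and Section IV the lower bounds. Section V compares the results, and Section VI concludes. The theorems are proved in the appendices.

*Notation:* Information is measured in nats. We write $x_+=\max(x,0)$ and $\mathrm{mmse}(\mathbf x|Y)=\mathbb E\|\mathbf x-\mathbb E[\mathbf x|Y]\|^2$. The indicator function is $\mathbb I[\cdot]$ and the standard normal density is $\varphi$. The constants $C$ and $N_0$, and those in $O(\cdot)$, are absolute. The value of $C$ may change between occurrences.

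## II. Preliminaries and System Model

### A. Signal Model

The $k$th ED holds $\mathbf g_k\in\mathbb R^Q$. The EDs share $M=NQ$ subcarriers, and the ES has $R$ antennas. On the $n$th subcarrier, the ES receives
$$
\mathbf r_n=\sum_{k=1}^K\mathbf h_{k,n}t_{k,n}+\mathbf n_n .
$$
All $\mathbf h_{k,n}$ and $\mathbf n_n$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_R)$ vectors, unknown to all parties. This is the model of the MSE analysis in [1], with the noise normalized.

The symbols of ED $k$ are arbitrary functions of $\mathbf g_k$ and private randomness. Their energies $p_{k,n}=|t_{k,n}|^2$ satisfy $M^{-1}\sum_n\mathbb Ep_{k,n}\le\rho$, where $\rho$ is the SNR. Shared randomness can be removed by conditioning if this constraint holds for each of its values.

Given the symbols, $\mathbf r_n$ is an isotropic Gaussian vector. Hence $\mathbf y=(y_1,\dots,y_M)$ is a sufficient statistic, where
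$$
y_n=\frac{\|\mathbf r_n\|^2}{R}=\lambda_n\gamma_n,\qquad \lambda_n=1+\sum_kp_{k,n}. \tag{1}
$$
The $\gamma_n$ are independent gamma variables with shape and rate $R$.

### B. Gradient Model

The ES estimates $\mathbf v=K^{-1}\sum_k\mathbf g_k$. The BMSE of an estimate $\hat{\mathbf v}$ is $Q^{-1}\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2$. Let $\mathcal E_Q$ be its infimum over all encoders and receivers. Entrywise schemes correspond to $Q=1$.

**Assumption 1.** The $KQ$ entries are IID with mean zero and variance $\sigma^2>0$, and each entry $g$ satisfies $\mathbb Ee^{xg}\le e^{\sigma^2x^2/2}$ for all real $x$.

The assumption covers both distributions simulated in [1]. It holds with equality for Gaussian entries. It holds for $\mathcal U(-1,1)$ because $\sinh(x)/x\le e^{x^2/6}$.

### C. Balanced Number Systems

The scheme in [1] uses $N=(\beta-1)D$ subcarriers per entry, with odd $\beta\ge3$. For $\mathcal U(-1,1)$ entries and $\rho\ge1$, the formula in [1, Sec. III-D] gives
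$$
\mathrm{BMSE}=\frac{1-\beta^{-2D}}{3R\beta}+O\!\left(\frac1{KR}+\frac1{K\beta^{2D}}\right), \tag{2}
$$
with a non-negative remainder. Since $(1-\beta^{-2})/\beta\ge1/(\beta+1)$ and $\beta\le N+1$, this is at least $1/(3(N+2)R)$.

## III. Proposed OAC Scheme

### A. Key Observation

The scheme in [1] works because its decoder is linear and so commutes with averaging. The same holds if subcarrier $n$ represents a vector numeral $\mathbf a_n\in\mathbb R^Q$ with a weight $f_n(\mathbf g)\ge0$. Let $\bar f_n=\mathbb Ef_n(\mathbf g)$, and set
$$
p_{k,n}=\frac{\rho f_n(\mathbf g_k)}{\bar f_n},\qquad
\hat{\mathbf v}=\sum_n\mathbf a_n\frac{\bar f_n}{K\rho}(y_n-1). \tag{3}
$$
Subcarriers with $\bar f_n=0$ are left unused.

**Lemma 1.** Given the gradients, the estimate (3) has mean $K^{-1}\sum_k\sum_n\mathbf a_nf_n(\mathbf g_k)$. Its expected squared distance from this mean is
$$
\frac1R\sum_n\|\mathbf a_n\|^2\left[\Big(1+\frac1{K\rho}\Big)^2\bar f_n^{\,2}+\frac{\mathrm{var}(f_n)}K\right]. \tag{4}
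$$

*Proof.* Given the gradients, the $y_n$ are independent with means $\lambda_n$ and variances $\lambda_n^2/R$. Also, $\mathbb E\lambda_n^2=(1+K\rho)^2+K\rho^2\mathrm{var}(f_n)/\bar f_n^{\,2}$. Substitution gives both claims. ∎

If $K$ is large and the products $\|\mathbf a_n\|\bar f_n$ are equal, (4) is close to $(\mathbb E\sum_n\|\mathbf a_n\|f_n)^2/(MR)$. The error thus depends on the total length of the vectors used to represent $\mathbf g$. Directions other than the coordinate axes can shorten this length.

**Example 1.** Let $Q=2$ and $N=4$, with $\mathcal U(-1,1)$ entries. Use the eight nonzero vectors in $\{-1,0,1\}^2$. If $|g_1|\ge|g_2|$, write
$$
\mathbf g=(|g_1|-|g_2|)\,(\operatorname{sign}g_1,0)+|g_2|\,(\operatorname{sign}g_1,\operatorname{sign}g_2),
$$
and proceed symmetrically otherwise. Then every $\bar f_n=1/12$ and $\sum_n\|\mathbf a_n\|^2=12$. By (4), the BMSE tends to $1/(24R)$ as $K\to\infty$. With the same resources, sign splitting gives $1/(16R)$, and the best balanced number system gives $8/(125R)$.

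### B. Edge Device - Transmitter

For large $N$, let
$$
L=\ln N,\qquad N_2=2\lceil N/L\rceil,\qquad M_1=(N-N_2)Q,
$$
and choose $t>0$ such that $\varphi(t)=L^3/N$. The first $M_1$ subcarriers use numerals $\mathbf a_n$, drawn independently from $\mathcal N(\mathbf 0,\mathbf I_Q)$ and then fixed. Their weights are
$$
f_n(\mathbf g)=\frac{\|\mathbf g\|}{M_1\varphi(t)}\,\mathbb I\big[\langle\mathbf a_n,\mathbf g\rangle>t\|\mathbf g\|\big]. \tag{5}
$$
An ED thus activates the numerals that are unusually well aligned with its gradient.

The other subcarriers carry the residual $\mathbf e(\mathbf g)=\mathbf g-\sum_{n\le M_1}\mathbf a_nf_n(\mathbf g)$. Let $\mathbf i_q$ be the $q$th coordinate vector. For each $q$ and each sign, $N_2/2$ subcarriers use the numeral $\pm(2/N_2)\mathbf i_q$ with weight $(\pm e_q(\mathbf g))_+$.

### C. Edge Server - Receiver

The ES applies (3). The two groups of subcarriers together satisfy $\sum_{n\le M}\mathbf a_nf_n(\mathbf g)=\mathbf g$. Hence the estimate is unbiased: $\mathbb E[\hat{\mathbf v}|\mathbf g_1,\dots,\mathbf g_K]=\mathbf v$ almost surely.

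### D. MSE Analysis

**Theorem 1.** Suppose that Assumption 1 holds, $K\ge N\ge N_0$, $Q\ge\ln^6N$, and $\rho\ge K^{-1/2}$. For every $R\ge1$, some choice of the numerals gives an unbiased scheme with
$$
\mathrm{BMSE}\le\Big(1+C\frac{\ln\ln N}{\ln N}\Big)\frac{\sigma^2}{2NR\ln N}.
$$
Multiplying its output by a suitable constant gives
$$
\mathcal E_Q\le\Big(1+C\frac{\ln\ln N}{\ln N}\Big)\frac{\sigma^2}{K+2NR\ln N}. \tag{6}
$$

See Appendix A for the proof.

## IV. Converse Analysis

### A. Arbitrary Block Length

**Theorem 2.** Suppose that Assumption 1 holds, $K\ge N\ge N_0$, $\rho\le K$, and
$$
K\ge N^2(\ln K)^9\sqrt{R+K/N}. \tag{7}
$$
Then, for every $Q\ge1$,
$$
\mathcal E_Q\ge\Big(1-C\frac{\ln\ln N}{\ln N}\Big)\frac{\sigma^2}{K+2NR\ln N}. \tag{8}
$$

See Appendix B for the proof. Condition (7) does not involve $Q$, so the bound covers codes over the entire gradient vector.

The proof first reveals the data of all but $m$ EDs. An accurate estimate of the full sum must then explain part of the sum of these $m$ EDs. Next, it imitates the channel from separate messages, which consist mainly of sparse Poisson counts. A count with small mean $\nu$ has entropy at most about $\nu\ln(1/\nu)$, which is the source of the logarithm. The imitation is only approximate, and its correction depends on all the EDs jointly. Lemma 3 bounds the effect of this correction uniformly in $Q$.

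### B. Entrywise Encoding

**Theorem 3.** Let the entries be IID $\mathcal U(-1,1)$, and let $N\ge2$. Let $\theta\in(0,1)$ solve $2NR\theta=K(1-\theta)^2$, and define
$$
E_{\rm ent}=\frac{3\theta-\theta^3}{6K}.
$$
For $\rho\ge K^{-1/2}$,
$$
\left(1-C\Big(\frac{N\sqrt R}K\Big)^{1/3}\right)E_{\rm ent}\le\mathcal E_1\le\Big(1+\frac CN+\frac C{\sqrt K}\Big)E_{\rm ent}. \tag{9}
$$
The lower bound holds at every SNR.

See Appendix C for the proof. In the scheme that attains (9), an ED is silent if $|g|\le\theta$. Otherwise, it sends energy proportional to $|g|-\theta$ on the half of the subcarriers assigned to its sign. If $K/(NR)\to0$, then $\theta\sim K/(2NR)$ and $E_{\rm ent}\sim1/(4NR)$.

## V. Comparison of the Schemes

**Corollary 1.** Under the conditions of both Theorem 1 and Theorem 2,
$$
\mathcal E_Q=\left(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\right)\frac{\sigma^2}{K+2NR\ln N}.
$$

For a concrete comparison, take $\mathcal U(-1,1)$ entries, a fixed $\rho\ge1$, and $R=K$. Let $N\to\infty$ through even values with $N\le K^{1/5}$. Then (7) eventually holds, and the results give the following first-order errors.

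| Class of schemes | BMSE | Source |
|---|---|---|
| Best balanced number system | $1/(3NR)$ | (2) with $D=1$ |
| Best entrywise scheme | $1/(4NR)$ | Theorem 3 |
| Best scheme of any block length | $1/(6NR\ln N)$ | Theorems 1 and 2 |

In this regime, the balanced scheme is asymptotically within 1.25 dB of the entrywise optimum, and the sign splitting of [3], [4] attains that optimum. Both are worse than joint encoding by an unbounded factor.

A separation also occurs at small $N$. For $N=4$, fixed SNR, and $\sqrt R\ll K\ll R$, Theorem 3 bounds every entrywise scheme below by $(1-o(1))/(16R)$. Example 1 achieves $(1+o(1))/(24R)$.

## VI. Concluding Remarks

For IID gradients in large networks, we identified the optimal BMSE of non-coherent OAC, including its leading constant. A linear combination of received energies, as used in [1], is asymptotically sufficient at the receiver. The unbounded loss of the balanced scheme comes from encoding one entry at a time.

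The results are asymptotic and do not establish optimality at $K=25$, the network size simulated in [1]. We have not optimized condition (7), and it remains open whether its factor $N^2$ can be reduced to $N$, as in Theorem 3. Like (2), our upper bounds rely on independent local gradients. Correlated gradients, correlated subcarriers, and feedback within a round require separate analyses.

## Appendix A: Proof of Theorem 1

Normalize $\sigma=1$ and write $\varphi=\varphi(t)$. We have $t^2=2L-6\ln L-\ln(2\pi)$, so $1\le t^2\le Q$. For standard normal $Z$, we also have $\Pr(Z>t)\le\varphi/t$. We bound the average of (4) over the random numerals, denoted by $\mathbb E_{\mathbf a}$.

*Second moments.* For a unit vector $\mathbf x$,
$$
\mathbb E_{\mathbf a}\big[\|\mathbf a\|^2\mathbb I[\langle\mathbf a,\mathbf x\rangle>t]\big]=Q\Pr(Z>t)+t\varphi\le\frac{2Q\varphi}t .
$$
Since $\mathbb E\|\mathbf g\|^2=Q$ and $M_1\ge NQ/2$,
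$$
\mathbb E_{\mathbf a}\sum_{n\le M_1}\|\mathbf a_n\|^2\,\mathbb Ef_n^2\le\frac{2Q^2}{M_1\varphi t}\le\frac{4Q}{L^3}. \tag{10}
$$
As $K\ge N$, the variance terms of the first group contribute at most $4Q/(NRL^3)$ to (4).

*The residual.* For fixed $\mathbf g$, the vectors $\mathbf a_nf_n(\mathbf g)$, $n\le M_1$, are independent with mean $\mathbf g/M_1$. Hence (10) also bounds $\mathbb E_{\mathbf a}\mathbb E\|\mathbf e(\mathbf g)\|^2$. The bracket in (4) is at most $4\mathbb Ef_n^2$. The second group therefore contributes at most
$$
\frac4R\cdot\frac2{N_2}\cdot\frac{4Q}{L^3}\le\frac{16Q}{NRL^2}.
$$

*The main term.* Let $\mathbf g'$ be an independent copy of $\mathbf g$. Let $A$ be the event that $\mathbf a$ passes the threshold in (5) for both vectors. Then
$$
\mathbb E_{\mathbf a}\sum_{n\le M_1}\|\mathbf a_n\|^2\bar f_n^{\,2}
=\frac{\mathbb E\big[\|\mathbf g\|\|\mathbf g'\|\,\Pi\big]}{M_1\varphi^2},\qquad \Pi=\mathbb E_{\mathbf a}\big[\|\mathbf a\|^2\mathbb I[A]\big]. \tag{11}
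$$
Only nonzero pairs contribute. Let $\kappa$ be the cosine of their angle.

Project $\mathbf a$ onto a plane containing both vectors. The orthogonal component is independent of $A$. The squared norm $W$ of the projection is exponential with mean 2, so $\mathbb E(W-8L)_+=2N^{-4}$. Thus
$$
\Pi\le(Q+8L)\Pr\nolimits_{\mathbf a}(A)+2N^{-4}.
$$
Plackett's identity [15] for the bivariate normal distribution gives
$$
\frac{d}{d\kappa}\Pr\nolimits_{\mathbf a}(A)=\frac{e^{-t^2/(1+\kappa)}}{2\pi\sqrt{1-\kappa^2}}.
$$
This derivative is positive, and it is at most $2\varphi^2$ on $[0,L^{-2}]$. Hence, for $\kappa\le L^{-2}$, we have $\Pr_{\mathbf a}(A)\le\varphi^2/t^2+2\varphi^2/L^2$, and so
$$
\Pi\le(1+O(1/L))\,Q\varphi^2/t^2 .
$$

If $\kappa>L^{-2}$, then either $\|\mathbf g\|^2<Q/2$ or $\langle\mathbf g,\mathbf g'\rangle/\|\mathbf g'\|>L^{-2}\sqrt{Q/2}$. By Bernstein's inequality and Assumption 1, this has probability at most
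$$
e^{-Q/C}+e^{-Q/(4L^4)}\le2e^{-L^2/4}.
$$
Since $\Pi\le Q$, the Cauchy-Schwarz inequality bounds its contribution to the numerator of (11) by $2Q^2e^{-L^2/8}$. This is at most $1/L$ times $Q^2\varphi^2/t^2$ for large $N$. Therefore (11) is at most
$$
(1+O(1/L))\frac{Q^2}{M_1t^2}=\Big(1+O\Big(\frac{\ln L}L\Big)\Big)\frac Q{2NL}.
$$

Add the three contributions, using $1/(K\rho)\le N^{-1/2}$, and fix numerals that do at least as well as the average. This proves the first claim.

If the resulting BMSE is $w$, the error is uncorrelated with $\mathbf v$, whose entries have variance $1/K$. The estimate $\hat{\mathbf v}/(1+Kw)$ then has BMSE $(K+1/w)^{-1}$, which proves (6). ∎

## Appendix B: Proof of Theorem 2

Normalize $\sigma=1$ and fix any encoders. The variables $X_k=(\mathbf g_k,p_{k,1},\dots,p_{k,M})$ are independent. Let $T$ be a uniformly random set of $m$ EDs, independent of the data, the encoders' randomness, and the channel. Define
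$$
\mathbf s=\sum_k\mathbf g_k,\qquad \mathbf s_T=\sum_{k\in T}\mathbf g_k,\qquad V=(T,(X_k)_{k\notin T}).
$$

**Lemma 2.** If $\mathrm{mmse}(\mathbf s_T|\mathbf y,V)\ge(1-\alpha)mQ$ with $0\le\alpha<1$, then every receiver has
$$
\mathrm{BMSE}\ge\Big(K+\frac{K^2\alpha}{m(1-\alpha)}\Big)^{-1}.
$$

*Proof.* Let $d=\mathrm{mmse}(\mathbf s|\mathbf y)/Q\le K$, so the best BMSE is $d/K^2$. The hypothesis excludes $d=0$, and the claim is immediate for $d=K$. Otherwise, put
$$
\mathbf z=\frac K{K-d}\mathbb E[\mathbf s|\mathbf y]-\mathbf s .
$$
Since $\mathbb E\|\mathbb E[\mathbf s|\mathbf y]\|^2=Q(K-d)$, we have $\mathbb E\langle\mathbf z,\mathbf s\rangle=0$ and $\mathbb E\|\mathbf z\|^2=Q(1/d-1/K)^{-1}$. Averaging over $T$ gives $\mathbb E\langle\mathbf z,\mathbf s_T\rangle=0$.

The vector $\mathbf s_T+\mathbf z$ is a function of $(\mathbf y,V)$. Its best scalar multiple estimates $\mathbf s_T$ with error $Q(1/m+1/d-1/K)^{-1}$. By the hypothesis, $1/d\le1/K+\alpha/(m(1-\alpha))$. ∎

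**Lemma 3.** Let $(\mathbf g_k,U_k)$, $k=1,\dots,m$, be independent pairs whose gradients satisfy Assumption 1 with $\sigma=1$. Let $U=(U_1,\dots,U_m)$, and let $Y$ satisfy $I(\mathbf g_1,\dots,\mathbf g_m;Y|U)\le\Delta$. Then $\mathbf x=\sum_{k\le m}\mathbf g_k$ satisfies
$$
\mathrm{mmse}(\mathbf x|Y)\ge mQ-2\sum_kI(\mathbf g_k;U_k)-2m\sqrt{2Q\Delta}.
$$

*Proof.* For any observation $W$, the variational formula for relative entropy and Assumption 1 give
$$
\langle\boldsymbol\xi,\mathbb E[\mathbf g_k|W]\rangle\le D_{\rm KL}(P_{\mathbf g_k|W}\|P_{\mathbf g_k})+\|\boldsymbol\xi\|^2/2
$$
for all $\boldsymbol\xi$. Taking $\boldsymbol\xi=\mathbb E[\mathbf g_k|W]$ and averaging yields
$$
\mathrm{mmse}(\mathbf g_k|W)\ge Q-2I(\mathbf g_k;W). \tag{12}
$$

For $\omega>0$, let $O_k=\sqrt\omega\,\mathbf g_k+\mathbf z_k/\sqrt m$, where the $\mathbf z_k$ are standard normal vectors independent of each other and of everything else. Their sum $O$ equals $\sqrt\omega\,\mathbf x$ plus standard normal noise. The I-MMSE identity [12] states that the derivative in $\omega$ of the mutual information across such a channel is half the MMSE. The MMSE is non-increasing in $\omega$. Hence, for $W=Y$ or $W=U$,
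$$
\frac\omega2\mathrm{mmse}(\mathbf x|W,O)\le I(\mathbf x;O|W)\le\frac\omega2\mathrm{mmse}(\mathbf x|W).
$$
Since the added noise is independent,
$$
I(\mathbf x;O|Y)\ge I(\mathbf x;O|Y,U)=I(\mathbf x;O|U)-I(O;Y|U)\ge I(\mathbf x;O|U)-\Delta .
$$
It follows that $\mathrm{mmse}(\mathbf x|Y)\ge\mathrm{mmse}(\mathbf x|U,O)-2\Delta/\omega$.

Given all the $(U_k,O_k)$, the gradients are independent. Also, $I(\mathbf g_k;O_k|U_k)\le m\omega Q/2$. Thus (12) gives
$$
\mathrm{mmse}(\mathbf x|U,O)\ge\sum_k\mathrm{mmse}(\mathbf g_k|U_k,O_k)\ge mQ-2\sum_kI(\mathbf g_k;U_k)-m^2\omega Q .
$$
Optimizing over $\omega$ completes the proof. ∎

We now prove the theorem in five steps.

**Step 1: Parameters.** Let $L=\ln N$, $\Lambda=\ln K\ge L$, and $\nu=1/(NL^2)$. Give the ES $\lceil\nu K\rceil\le2\nu K\le K/N$ extra antennas. This cannot increase $\mathcal E_Q$, and it increases the denominator of (8) by at most $4K/L$. By (7), we may therefore assume
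$$
R\ge\nu K,\qquad \Omega:=K/\sqrt R\ge N^2\Lambda^9 .
$$
Set
$$
c=\nu K,\qquad m=\lfloor(1-4/L)\nu\Omega^2\rfloor,\qquad \tau=\frac{N\Lambda^3}K,\qquad \epsilon=\frac1{N\Lambda^5}.
$$
For large $N$, we have $(1-5/L)\nu\Omega^2\le m\le K$ and
$$
\frac m{Kc}\le\frac{1-4/L}R,\qquad \frac1{\sqrt R}\le\frac{\sqrt R}c\le\frac1{N\Lambda^7},\qquad \frac{\tau K}m\le\frac2{N^2\Lambda^{13}}. \tag{13}
$$

**Step 2: Separate messages.** For each subcarrier, define the reference level $\mu_n\ge1$ by
$$
\frac1{\mu_n}+\sum_k\mathbb E\min\Big(\frac{p_{k,n}}{\mu_n},\tau\Big)=1. \tag{14}
$$
A solution exists because the left side is continuous, is at least 1 at $\mu_n=1$, and tends to zero. Put
$$
u_{k,n}=\frac{p_{k,n}}{\mu_n}\mathbb I[p_{k,n}\le\tau\mu_n],\qquad B_{k,n}=\lceil K^3p_{k,n}\rceil\,\mathbb I[p_{k,n}>\tau\mu_n].
$$
Given the $X_k$, draw independent Poisson variables $A_{k,n}$ with means $cu_{k,n}$. The message of ED $k$ is $U_k=(A_{k,n},B_{k,n})_{n\le M}$. It samples the small energies and quantizes the large ones. Write $U=(U_k)_{k\in T}$.

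By (14), $\sum_k\mathbb Eu_{k,n}\le1$ and $\sum_k\Pr(B_{k,n}>0)\le1/\tau$. Let $A_*$ and $B_*$ be the variables at an independent, uniformly random index $(k,n)$. Then
$$
\mathbb EA_*\le\nu,\qquad \Pr(B_*>0)\le\frac1{N\Lambda^3},\qquad \mathbb EB_*\le2K^4 .
$$
A non-negative integer variable with mean $x$ has entropy at most $(1+x)\ln(1+x)-x\ln x$. Hence $H(A_*)\le\nu(\ln(1/\nu)+2)$. Conditioning on whether $B_*>0$ and using the same bound gives $H(B_*)\le C/(N\Lambda^2)\le C\nu$. By concavity of entropy,
$$
\mathbb E_T\sum_{k\in T}I(\mathbf g_k;U_k)\le mM\big(H(A_*)+H(B_*)\big)\le mQN\nu\,(L+2\ln L+C). \tag{15}
$$

**Step 3: Imitating one subcarrier.** Fix $n$ and omit it from the notation. Let $u=\sum_{k\in T}u_k$ and $\bar u=\mathbb Eu\le m/K$. The indicators of membership in $T$ have non-positive covariances, and the $u_k\in[0,\tau]$ are independent. Therefore
$$
\mathrm{var}(u)\le\frac mK\sum_k\mathbb Eu_k^2\le\frac{\tau m}K. \tag{16}
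$$
With a fresh standard normal variable $Z$, define
$$
b=\frac1\mu\Big(1+\sum_{k\notin T}p_k+K^{-3}\sum_{k\in T}B_k\Big),\qquad
w=\max\Big\{\frac{(b+\bar u)^2}R-\frac{\bar u}c,\ \frac1{LR}\Big\},
$$
$$
y'=\mu\Big(b+\frac1c\sum_{k\in T}A_k+\sqrt w\,Z\Big).
$$
Thus $y'$ is generated from $(U,V)$ alone. Also, $b+u=\lambda/\mu+\delta$ with $0\le\delta\le K^{-2}$.

Let $X=(T,X_1,\dots,X_K)$. Let $\epsilon_n(X)$ be the total variation distance between the conditional laws of $y$ and $y'$ given $X$. We claim that
$$
\mathbb E\,\epsilon_n(X)\le\epsilon. \tag{17}
$$

Consider the event
$$
G=\Big\{\frac\lambda\mu\ge1-\frac1L,\quad |u-\bar u|\le\frac m{4LK}\Big\}.
$$
The variable $\lambda/\mu$ is at least $1/\mu+\sum_k\min(p_k/\mu,\tau)$, which has mean 1 and variance at most $\tau$. Chebyshev's inequality and (16) give $\Pr(G^c)\le17L^2\tau K/m$.

On $G$, we have $(b+\bar u)^2\ge1-5/(2L)$. By (13), the first term attains the maximum defining $w$, and $u/c\le2/R$. For fixed $X\in G$, we compare the laws in three stages.

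(i) The law of $y/\mu$ is within $C/\sqrt R$ of $\mathcal N(\lambda/\mu,\lambda^2/(\mu^2R))$. This follows from the central limit theorem in total variation [16]: the standardized sum of $R$ IID variables with a fixed density and finite third moment is within a constant times $R^{-1/2}$ of the standard normal law. Here the summands are exponential.

(ii) The law of $y'/\mu$ is within $Cu/(c^2w^{3/2})$ of $\mathcal N(b+u,w+u/c)$. To see this, note that an indicator function convolved with $\mathcal N(0,w)$ has third derivative bounded by $Cw^{-3/2}$. Split the centered Poisson variable $c^{-1}\sum_{k\in T}A_k-u$ into $j$ IID parts. Replace them one at a time by normal variables with the same mean and variance. By Taylor's theorem, the total error is at most $Cw^{-3/2}$ times the sum of the third absolute moments of all these variables. That sum tends to $u/c^2$ as $j\to\infty$. On $G$, the resulting bound is at most $CL^{3/2}\sqrt R/c$.

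(iii) The two normal laws have means that differ by $\delta$. The second has variance
$$
\frac{(\lambda/\mu+\delta+\bar u-u)^2}R+\frac{u-\bar u}c .
$$
Since $1\le R/c\le K/m$, the variance ratio is $1+O(K^{-2}+K|u-\bar u|/m)$. By Pinsker's inequality and $\sqrt R\le K$, the two laws are within $C(1/K+K|u-\bar u|/m)$.

Adding these bounds, averaging, and using (13) and (16), we obtain
$$
\mathbb E\,\epsilon_n(X)\le C\left(\frac{L^{3/2}\sqrt R}c+\frac1K+\sqrt{\frac{\tau K}m}+\frac{L^2\tau K}m\right)\le\frac C{N\Lambda^{11/2}}.
$$
This proves (17) for large $N$.

**Step 4: Correcting the imitation.** Let $F_n$ and $F_n'$ be the conditional densities of $y_n$ and $y_n'$ given $X$. We realize $\mathbf y$ as follows, independently for each $n$.

- With probability $\min\{1,F_n(y_n')/F_n'(y_n')\}$, set $J_n=0$ and $y_n=y_n'$.
- Otherwise, set $J_n=1$ and draw $y_n$ from the density $(F_n-F_n')_+/\epsilon_n(X)$.

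Given $X$, the resulting $y_n$ are independent with densities $F_n$. Hence $(X,\mathbf y)$ has exactly the law prescribed by (1). Moreover, $\Pr(J_n=1|X)=\epsilon_n(X)$.

Given $(U,V)$, the vector $\mathbf y'$ carries no information about $X$. The flags carry at most $\sum_nH(J_n)$. We bound the information in the redrawn values by their relative entropy to the fixed density $(1+y)^{-2}$ on $[0,\infty)$. The chain rule gives
$$
I(X;\mathbf y|U,V)\le\sum_nH(J_n)+\sum_n\mathbb E\left[J_n\ln\frac{F_n(y_n)(1+y_n)^2}{\epsilon_n(X)}\right].
$$
By (17) and concavity, $H(J_n)$ and $\mathbb E[J_n\ln(1/\epsilon_n(X))]$ are each at most $C\epsilon\Lambda$. Since $\lambda_n\ge1$, we have $F_n\le R\le K^2$. Finally, $\ln(1+y)\le4\Lambda+(1+y)/K^4$ and $M^{-1}\sum_n\mathbb Ey_n\le1+K^2$. Therefore
$$
I(X;\mathbf y|U,V)\le CM\epsilon\Lambda=CQ/\Lambda^4. \tag{18}
$$

**Step 5: Conclusion.** Given $V$, the pairs $(\mathbf g_k,U_k)$, $k\in T$, are independent and have their unconditional laws. Apply Lemma 3 conditionally on $V$ and average, using concavity of the square root. By (15) and (18), together with $\Lambda^{-2}\le N\nu$,
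$$
\mathrm{mmse}(\mathbf s_T|\mathbf y,V)\ge(1-\alpha)mQ,\qquad \alpha=2N\nu(L+2\ln L+C)=O(1/L).
$$
Since $K^2/m\le(1+O(1/L))R/\nu$,
$$
\frac{K^2\alpha}{m(1-\alpha)}\le2NR\,(L+2\ln L+C).
$$
Lemma 2 now gives (8). ∎

## Appendix C: Proof of Theorem 3

Let $\psi(x)$ be $x$ clipped to $[-\theta,\theta]$, and let $\zeta(x)=x-\psi(x)$. For $g\sim\mathcal U(-1,1)$,
$$
\mathbb E|\zeta(g)|=\frac{(1-\theta)^2}2=\frac{NR\theta}K,\qquad P:=\mathbb E[g\psi(g)]=\frac\theta2-\frac{\theta^3}6\ge\frac\theta3 .
$$
Since $x\psi(x)=\psi(x)^2+\theta|\zeta(x)|$,
$$
KE_{\rm ent}=P=\mathbb E\psi^2+\frac{NR\theta^2}K. \tag{19}
$$

*Upper bound.* Let $n_0=\lfloor N/2\rfloor$. For each sign, use $n_0$ subcarriers with numeral $\pm1/n_0$ and weight $(\pm\zeta(g))_+$. By Lemma 1, the BMSE is at most
$$
\frac{\mathbb E\psi^2}K+\Big(1+\frac1{K\rho}\Big)^2\frac{(\mathbb E|\zeta|)^2}{2n_0R}+\frac{\mathbb E\zeta^2}{n_0RK}.
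$$
By (19), the first two terms sum to at most $(1+C/N+C/\sqrt K)E_{\rm ent}$. Since $\zeta^2\le|\zeta|$, the last is at most $3\theta/K^2\le9E_{\rm ent}/K$.

*Lower bound.* We do not use the energy constraint, so we may condition on the private randomness and take the encoders $p_{k,n}(\cdot)$ to be deterministic. Let $\eta=(N\sqrt R/K)^{1/3}$. We may assume $\eta\le1/10$. Let $\hat s(\mathbf y)\in[-K,K]$ estimate $s=\sum_kg_k$.

We first discard the inputs for which a single ED has a large share of the received energy. Choose an independent, uniformly random set $S$ of $\lfloor\eta K\rfloor$ EDs. For $k\notin S$, put
$$
w_k(x)=\sum_n\frac{p_{k,n}(x)}{1+p_{k,n}(x)+\sum_{j\in S}p_{j,n}(g_j)}.
$$
If $k$ is uniform outside $S$, then it is uniform within $S\cup\{k\}$ given that set. The energy shares within that set sum to at most $N$. Hence
$$
\mathbb Ew_k(g_k)\le\frac N{|S|+1}\le\frac{\eta^2}{\sqrt R}.
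$$
By symmetry, the same holds for $w_k(-g_k)$. Define
$$
\psi_k=\psi(g_k)\,\mathbb I\big[\max\{w_k(g_k),w_k(-g_k)\}\le\eta/\sqrt R\big].
$$
Given $S$ and its inputs, the $\psi_k$ are independent, and each has mean zero because it is odd in $g_k$. By Markov's inequality, the indicator vanishes with average probability at most $2\eta$. Thus
$$
\mathbb E\sum_{k\notin S}g_k\psi_k\ge(1-\eta)K(P-2\eta\theta)\ge(1-7\eta)KP. \tag{20}
$$

Given all the inputs, let $\ell_k$ be the density of $\mathbf y$ with ED $k$ silent divided by its actual density. Put $\Xi=\sum_{k\notin S}\psi_k\ell_k$. When ED $k$ is silent, $g_k$ is independent of $\mathbf y$ and the other inputs. Therefore
$$
\mathbb E[(s-\hat s)\Xi]=\mathbb E\sum_{k\notin S}g_k\psi_k. \tag{21}
$$

To bound $\mathbb E\Xi^2$, write $b_{k,n}=p_{k,n}/\lambda_n$. By (1),
$$
\ell_k=\prod_n(1-b_{k,n})^{-R}\exp\Big(-\frac{R\gamma_nb_{k,n}}{1-b_{k,n}}\Big).
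$$
The identity $\mathbb Ee^{-Rx\gamma_n}=(1+x)^{-R}$ gives, for all $j,k$ including $j=k$,
$$
\mathbb E[\ell_j\ell_k|g_1,\dots,g_K]=\prod_n(1-b_{j,n}b_{k,n})^{-R}.
$$
Let $z_{jk}=R\sum_nb_{j,n}b_{k,n}$. If $\psi_j\psi_k\ne0$, then $z_{jk}\le Rw_j(g_j)w_k(g_k)\le\eta^2$. In that case, the product lies between $1$ and $1+(1+C\eta^2)z_{jk}$. Moreover,
$$
\sum_{j,k}z_{jk}=R\sum_n\Big(\sum_kb_{k,n}\Big)^2\le NR .
$$
Using $|\psi_k|\le\theta$ and (19), we obtain
$$
\mathbb E\Xi^2\le\mathbb E\Big(\sum_{k\notin S}\psi_k\Big)^2+(1+C\eta^2)\theta^2NR\le(1+C\eta^2)KP .
$$
The Cauchy-Schwarz inequality, with (20) and (21), yields $\mathbb E(s-\hat s)^2\ge(1-C\eta)KP$. Dividing by $K^2$ proves the lower bound in (9). ∎
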